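# Session Size and the Cost of Blank Cards in Bayesian Deck-of-cards-based Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Deck-of-cards-based Ordinal Regression (B-DOR) learns a value function from sessions in which a Decision Maker (DM) ranks $k$ alternatives and separates them with blank cards. Its likelihood has one factor for each of the $k-1$ adjacent gaps. We ask how much one session contributes to the accuracy of the recommended ranking. For Gaussian features, Gaussian perception errors and a growing number of sessions, we determine this contribution up to absolute constants, once $k/\log k$ exceeds a constant times the signal-to-noise ratio. At a fixed noise level it has order $\log k/(1+m)$ for the point estimator FTRL-DOR, where $m$ is the expected number of gaps whose card count differs from the most frequent one. For a posterior draw of BAYES-DOR it has order $\log k/k$. The answers themselves contain information of order $k$. Longer sessions and additional cards can therefore both make the recommendation worse. In the same model, no regular convex loss summed over adjacent gaps exceeds order $\log k$, and under a weak signal every card rule improves FTRL-DOR if and only if $k\le3$. A deterministic bound shows that the posterior also fails to concentrate on long, sparsely carded sessions with bounded, non-degenerate features.

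## 1. Introduction

In Multiple Criteria Decision Aiding, ordinal regression fits a value function to judgements that a Decision Maker (DM) gives on reference alternatives (Jacquet-Lagrèze and Siskos, 1982). The Deck-of-cards-based Ordinal Regression of Barbati et al. (2024) adds intensities to these judgements, expressed by blank cards between consecutive alternatives. Grillo and Zappalà (2026) made the method probabilistic and sequential. Their framework, B-DOR, multiplies one cumulative-logit term per adjacent gap. It comes with a sampling algorithm, BAYES-DOR, and a point estimator, FTRL-DOR.

The guarantees for these algorithms are regret bounds for predicting answers; ranking accuracy was studied by simulation. Since $T$ sessions of size $k$ contain $T(k-1)$ gaps, Grillo and Zappalà regard additional sessions and larger sessions as statistically interchangeable, apart from repeated alternatives and the reliability of the DM. However, neighbouring gaps share an alternative, and it is the DM's answer that decides which pairs are adjacent. It is therefore not clear what a session is worth to B-DOR, or whether the cards always add to its worth.

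The closest earlier work concerns rank breaking. Azari Soufiani et al. (2013, 2014) showed that keeping only adjacent pairs can give inconsistent utility estimates. Zhao and Xia (2018) characterised consistent breakings, and Hajek et al. (2014) and Khetan and Oh (2016) gave error bounds for consistent ones. These results involve no intensities. Nor does a bias in the parameters settle our question: with Gaussian features it affects only the scale of the weights, as in Brillinger (1982) and Li and Duan (1989), so the limiting ranking is correct.

It is also known that composite likelihoods can deteriorate as observations get longer or components are added (Cox and Reid, 2004; Xu, Reid and Xu, 2016). Xu, Zhang and Wang (2025) proved that discarding intensities can improve a counting algorithm for independent paired comparisons. The effect studied here has a different cause, namely the overlap between gaps. To our knowledge, the dependence of adjacent-gap inference on the session size and on the intensity scale has not been determined. Our contributions are as follows; the first three assume Gaussian features and errors and let $T\to\infty$.

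- *The information in a session* (Section 3.2). We bound it for both algorithms at every session size, noise level and card rule. The bounds are attained up to absolute constants when $k/\log k$ is large compared with the signal-to-noise ratio.
- *A barrier for adjacent-gap losses* (Section 3.3). At a fixed noise level, no regular convex loss of this form extracts more than order $\log k$ per session.
- *A threshold at three alternatives* (Section 3.4). Under a weak signal, cards always improve FTRL-DOR for $k\le3$ and can harm it for every $k\ge4$.
- *A bound with no model of the DM* (Section 3.5). On long sessions with few cards and non-degenerate features, the posterior of the normalised weights stays within a constant factor of the prior.

Section 2 sets out the model and Section 3 states the results. Section 4 gives a convex benchmark that extracts information of order $k$ from the same answers. Section 5 contains an example and Section 6 concludes. All proofs are in the supplementary material that follows.

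## 2. Structure and background

### 2.1 The B-DOR likelihood

An alternative has a feature vector $v\in\mathbb R^N$, $N\ge2$, and value $v^\top w$. In a session without ties, let $v_1,\dots,v_k$ be the features in the declared order, from worst to best, and put $n=k-1$. Gap $h$ has vector $x_h=v_{h+1}-v_h$ and carries $e_h\in\{0,\dots,K\}$ cards. The loss of the session is

$$\sum_{h=1}^{n}\ell(x_h^\top w,e_h;\theta),\tag{1}$$

where B-DOR takes

$$\ell(z,e;\theta)=-\log\{\sigma(z-\theta_e)-\sigma(z-\theta_{e+1})\}.\tag{2}$$

Here $\sigma$ is the logistic function and $0=\theta_0<\theta_1<\dots<\theta_K<\theta_{K+1}=\infty$. The case $K=0$ is the *direction-only* method.

The weights have independent $\mathrm{Gamma}(\alpha,\beta)$ priors. The threshold increments have independent Gamma priors shifted by a floor $\rho$. All shape parameters are at least one. BAYES-DOR samples the posterior, and FTRL-DOR maximises it within a radius $M$. In asymptotic statements we take $\rho$ small enough and $M$ large enough that neither constraint binds at the limiting parameter.

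### 2.2 The Decision Maker

We use the Thurstonian errors of the simulations of Grillo and Zappalà, with an idealised population of alternatives.

**Assumption 1.** Each session shows $k\ge2$ new independent alternatives with Gaussian features of covariance $\Sigma\succ0$. The DM perceives $Y=v^\top w^\circ+\varepsilon$, where $w^\circ\in(0,\infty)^N$ and the errors are independent $\mathcal N(0,s^2)$ with $s>0$. The DM sorts by perceived value. A perceived gap $d\in[\delta_e,\delta_{e+1})$ receives $e(d)=e$ cards, according to a *card rule* $0=\delta_0<\dots<\delta_K<\delta_{K+1}=\infty$.

We centre the features and choose units with $\operatorname{Var}Y=1$. Then $r^2=w^{\circ\top}\Sigma w^\circ=1-s^2$, and $r^2/s^2$ is the signal-to-noise ratio. The sorted values $Y_1<\dots<Y_k$ are standard normal order statistics. Write $D_h=Y_{h+1}-Y_h$ and $R=\mathbb E(Y_k-Y_1)$.

The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We use the standard estimates

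$$R^2\asymp\log k,\qquad \sum_h\mathbb ED_h^2\le\mathbb E(Y_k-Y_1)^2\le CR^2.\tag{3}$$

The use of the cards is summarised by

$$p_e=\frac1n\sum_h\mathbb P(e_h=e),\qquad m=n\Big(1-\max_ep_e\Big),\qquad G(d)=\sum_{j<e(d)}p_j+\frac{p_{e(d)}}2 .$$

Thus $m$ is the expected number of gaps per session that do not carry the most frequent count, and $G$ is the mid-rank of a count.

### 2.3 Session information

Let $\vartheta(w)$ be the angle between $w$ and $w^\circ$ in the inner product given by $\Sigma$. The weights $w$ misorder two new alternatives with probability $\vartheta(w)/\pi$. An estimator $\hat w_T$ has *session information* $I$ if

$$T\,\vartheta(\hat w_T)^2\ \Rightarrow\ \frac{s^2}{r^2I}\,\chi^2_{N-1}\qquad(T\to\infty).$$

The number of sessions needed for a given small ranking error is proportional to $1/I$. Least squares on the exact perceived values, centred within each session, has $I=k-1$.

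We write $I^{\mathrm F}$ for the session information of FTRL-DOR and $I^{\mathrm B}$ for that of one posterior draw of BAYES-DOR. The Rank Acceptability Index (RAI) and the Pairwise Winning Index (PWI) reported by BAYES-DOR are averages over such draws.

## 3. The accuracy of the B-DOR methods

### 3.1 From gaps back to alternatives

Put $g_h=-\partial_z\ell(0,e_h;\theta)$ and $g_0=g_k=0$. At $w=0$, the gradient of the log-likelihood of a session is

$$\sum_{h=1}^ng_hx_h=\sum_{i=1}^k(g_{i-1}-g_i)\,v_i.\tag{4}$$

If all gaps carry the same count, only the best and worst alternatives remain. If the counts vary, an intermediate alternative gets a coefficient that depends on the two neighbouring counts and not on its rank. In a long session these terms are mostly noise.

To quantify this, take a function $f$ on $[0,\infty)$, put $f_h=f(D_h)$ and $f_0=f_k=0$, and define its signal and energy by

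$$\mathcal S(f)=\sum_{h=1}^n\mathbb E f_hD_h,\qquad \mathcal E(f)=\sum_{i=1}^k\mathbb E(f_i-f_{i-1})^2 .$$

### 3.2 FTRL-DOR and BAYES-DOR

Let $\eta=rR/(s\sqrt n)$, so that $\eta^2\asymp(r^2/s^2)\log k/k$.

**Theorem 3.1 (Session information of B-DOR).** *Under Assumption 1, for every session size, noise level and card rule,*

$$I^{\mathrm F}\le C\,\frac{\log k}{s^2(1+m)},\qquad I^{\mathrm B}\le C\,\frac{\log k}{s^2k}.$$

*If $\eta\le c$, both bounds are attained up to absolute constants, and*

$$s^2I^{\mathrm F}=(1+O(\eta))\,\frac{\mathcal S(G)^2}{\mathcal E(G)},\tag{5}$$

*with an absolute implied constant.*

Fix the noise level and let $k$ grow. Direction-only FTRL has $m=0$ and information of order $\log k$. Suppose instead that the DM keeps using the cards, so that no count covers more than, say, 90% of the gaps. Then FTRL-DOR needs order $k$ times as many sessions as it would need with the cards discarded, and its information *per session* tends to zero.

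This decline requires a card scale that adapts to the session, since a fixed rule has $m\le R/\delta_1$. The decline of $I^{\mathrm B}$ occurs under every rule. Neither conflicts with the regret bounds, which compare parameters under the same loss (1).

### 3.3 Other adjacent-gap losses

One might hope to remove the loss of information by changing the link. Consider any $\ell$ in (1), with $\theta$ in an open convex set. Call it *regular* if:

- it is jointly convex and twice continuously differentiable in $(z,\theta)$;
- it and its first two derivatives grow at most exponentially in $z$, locally uniformly in $\theta$;
- the expectation of (1) has a minimiser $(w_*,\theta_*)$ with positive definite Hessian and $w_*^\top\Sigma w^\circ>0$.

The loss (2) is regular (Lemma C.1).

**Theorem 3.2 (Adjacent-gap barrier).** *Under Assumption 1, the empirical minimiser of any regular loss has session information*

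$$I\le\min\{k-1,\ Cs^{-2}\log k\}.$$

The loss may be designed with knowledge of $k$, the noise level and the card rule. When $\eta\le c$, no such design beats direction-only FTRL by more than a constant factor. The main step in both theorems is a Poincaré inequality for Gaussian spacings whose constant does not depend on $k$ (Lemma A.1).

### 3.4 Short sessions

Let $I^{\mathrm{dir}}$ be the session information of direction-only FTRL.

**Theorem 3.3 (Threshold at three alternatives).** *Suppose Assumption 1 holds.*

1. *If $k\in\{2,3\}$, then for every card rule with $K\ge1$ there is $r_0>0$ such that $I^{\mathrm F}>I^{\mathrm{dir}}$ whenever $r<r_0$.*
2. *If $k\ge4$, there are a card rule with $K=1$ and an $r_0>0$ such that $I^{\mathrm F}<I^{\mathrm{dir}}$ whenever $r<r_0$.*

Four is the smallest size with a gap that touches neither the best nor the worst alternative. The proof shows that these gaps cause the loss.

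### 3.5 Arbitrary features and answers

We now drop Assumption 1. Features lie in $[0,1]^N$, as they do for piecewise linear value functions. Ties are allowed, with each level represented by its mean feature vector. Rankings depend only on $\bar w=w/\|w\|_1$.

**Theorem 3.4 (The posterior stays comparable to the prior).** *Let $A,\kappa>0$. Consider any $T$ sessions with $n_T\ge64(A+1)^2/\kappa^2$ gaps in total, of which $m_T$ carry at least one card. Suppose that*

$$T+m_T\le A\sqrt{n_T},\qquad\sum_{(t,h):\,e_{t,h}=0}(x_{t,h}^\top\bar w)^2\ge\kappa n_T\quad\text{for all }\bar w\text{ in the simplex}.$$

*Then the BAYES-DOR posterior density of $\bar w$, relative to its prior, lies in $[1/C',C']$. The constant $C'$ depends only on $A$, $\kappa$, $N\alpha$ and $\beta$.*

**Corollary 3.5.** *Let the alternatives be new and i.i.d., with features in $[0,1]^N$ of nonsingular covariance and any bounded true value. Let the DM have independent Gaussian errors of fixed positive variance and a fixed card rule. If $k\to\infty$ and $1\le T\le k/\log k$, then with probability tending to one every exact posterior RAI and PWI lies within a fixed factor of its prior value.*

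Thus even order $k^2/\log k$ gap observations do not exclude any ranking that the prior considers possible.

## 4. A whole-session likelihood

The missing information is present in the answers. With $\zeta_1,\dots,\zeta_k$ independent standard normal variables, assign to the answer $Q$ of a session the probability

$$P^{\mathrm S}(Q\mid w,\theta)=\mathbb P\big(\theta_{e_h}\le x_h^\top w+\zeta_{h+1}-\zeta_h<\theta_{e_h+1}\ \text{for all }h\big).\tag{6}$$

This is a chain of one-dimensional integrals. It is log-concave in $(w,\theta)$, because marginals of log-concave functions are log-concave (Prékopa, 1973).

Without cards, (6) is the rank likelihood of Pettitt (1982), whose efficiency is studied by Bickel and Ritov (1997) and Hoff and Basu (2026). We include it as a benchmark. The proof uses the usual conditional-expectation formula for the score.

**Proposition 4.1.** *Under Assumption 1, maximum likelihood for (6) has session information $I^{\mathrm S}$ with*

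$$k-Cs^{-2}\log k\le I^{\mathrm S}\le k-1.$$

*Adding thresholds to the card rule never decreases $I^{\mathrm S}$.*

At a fixed noise level and for large $k$, FTRL-DOR therefore needs order $k(1+m)/\log k$ times as many sessions as this estimator. The factor can be as large as $k^2/\log k$.

## 5. An illustrative example

The first healthcare session of Grillo and Zappalà (2026) ranks Lombardy, Marche, Campania and Basilicata, separated by 13, 28 and 9 cards. Within this session the mid-ranks of the counts are $1/2$, $5/6$ and $1/6$. Using them as the $g_h$ in (4) gives Table 1. The cards penalise Campania four times as much as Basilicata, although the DM ranked Campania higher.

*Table 1. Coefficients of the alternatives in (4).*

| | Lombardy | Marche | Campania | Basilicata |
|---|---|---|---|---|
| Directions only | $1/2$ | $0$ | $0$ | $-1/2$ |
| With cards | $1/2$ | $1/3$ | $-2/3$ | $-1/6$ |

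Table 2 evaluates the limits as $r\to0$, without cards, from tabulated normal order statistics. The formulas are derived in Sections C and F. In this limit, a session with twenty alternatives is worth little more to a posterior draw than a single comparison.

*Table 2. Session information without cards as $r\to0$.*

| $k$ | 2 | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| $I^{\mathrm S}\ge\sum_h(\mathbb EY_h)^2$ | 0.64 | 1.43 | 2.30 | 3.20 | 4.12 | 7.91 | 17.68 |
| $I^{\mathrm F}=R^2/2$ | 0.64 | 1.43 | 2.12 | 2.70 | 3.21 | 4.74 | 6.97 |
| $I^{\mathrm B}=R^2/(2k)$ | 0.318 | 0.477 | 0.530 | 0.541 | 0.535 | 0.474 | 0.349 |

## 6. Conclusion

The number of gaps does not measure what B-DOR learns about the ranking. Under Assumption 1 and at a fixed noise level, a long session holds information of order $k$. Regular adjacent-gap losses keep at most order $\log k$, and in FTRL-DOR the variation of the cards divides this by $1+m$. For a noisy DM, this supports either very short sessions or a likelihood for the whole session.

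Several questions remain open. The matching lower bounds need $\eta\le c$, and the sharp rates need Gaussian features and no ties. Theorem 3.2 does not cover losses that also depend on the position of a gap. Finally, our results do not describe the small, finite-pool experiments of Grillo and Zappalà, in which cards helped on average.

## Supplementary material: proofs

### A. A Poincaré inequality for Gaussian spacings

**Lemma A.1.** *Let every $f(D_h)$ be square integrable. Put $\bar f=n^{-1}\sum_h\mathbb Ef_h$ and $V(f)=\sum_{h=1}^n\mathbb E(f_h-\bar f)^2$. Then $\mathcal E(f)\asymp\bar f^2+V(f)$ for all $k\ge2$.*

*Proof.* The triangle inequality gives $\sqrt{\mathcal E(f)}\le\sqrt2|\bar f|+2\sqrt{V(f)}$. Also $\bar f^2\le2\mathbb Ef_1^2+2V(f)$. It remains to prove $V(f)\le C\mathcal E(f)$. This is immediate for $k=2$, so let $k\ge3$ and $h_*=\lfloor k/2\rfloor$.

*Step 1: scales.* On the positive orthant, the density of $(D_1,\dots,D_n)$ is proportional to

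$$\exp\Big(-\frac12\sum_i(y_i-\bar y)^2\Big)=\exp\Big(-\frac1{2k}\sum_{i<j}(d_i+\dots+d_{j-1})^2\Big).$$

This density and all its marginals are log-concave and decreasing in each coordinate. Let $b_h$ be the density of $D_h$ at zero. Integrating the derivative in $d_h$ gives

$$b_h=\sum_{i>h}\mathbb E(Y_i-\bar Y)=\sum_{i>h}\mathbb EY_i .$$

With $b_0=b_k=0$, this sequence is concave and satisfies $b_h=b_{k-h}$. Hence

$$b_h\le b_l\le3b_h\qquad\text{for }1\le h\le l\le\min(2h+1,h_*).\tag{7}$$

The density of $D_h$ is at most $b_h$, and its hazard rate increases from $b_h$. So $\mathbb P(D_h\le t/b_h)\le t$ and $\mathbb P(D_h>t/b_h)\le e^{-t}$.

Let $J_h=[0,1/(8b_h)]$. Let $a_h$ and $\nu_h$ be the mean and variance of $f$ under the uniform law on $J_h$. For $h\le h_*$ put $\epsilon_h=\mathbb E(f_{h+1}-f_h)^2$; note that $h_*+1\le n$.

*Step 2: a neighbouring pair.* With probability at least $1-2/8-2e^{-3}>1/2$, the pair $(b_hD_h,b_{h+1}D_{h+1})$ lies in $[1/8,3]^2$. The density of $(D_h,D_{h+1})$ is therefore at least $b_hb_{h+1}/18$ somewhere in the corresponding rectangle. By monotonicity the same bound holds on all of $J_h\times J_{h+1}$. Consequently

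$$\nu_h+\nu_{h+1}+(a_h-a_{h+1})^2\le C\epsilon_h.\tag{8}$$

We also claim that

$$\mathbb P(D_{h+1}\in J_{h+1}\mid D_h=d)\ge1/144\qquad\text{for all }d\ge0.\tag{9}$$

At $d=0$ this follows from the density bound. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Given $D_h=d$, the density of $Y_{h+1}$ is proportional to

$$\Phi(y-d)^{h-1}\varphi(y-d)\,\varphi(y)\bar\Phi(y)^{k-h-1}.$$

Since $\Phi^{h-1}\varphi$ is log-concave, this law increases with $d$ in the likelihood ratio order. Given $Y_h$ and $Y_{h+1}=y$, the event $D_{h+1}>t$ has probability $(\bar\Phi(y+t)/\bar\Phi(y))^{k-h-1}$, which decreases in $y$. So the left side of (9) increases in $d$, proving the claim.

By (9) and the bound $b_{h+1}$ on the density of $D_{h+1}$,

$$\mathbb E(f_h-a_{h+1})^2\le144\,\mathbb E\big[(f_h-a_{h+1})^2;D_{h+1}\in J_{h+1}\big]\le288(\epsilon_h+\nu_{h+1}/8).$$

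Together with (8), this gives

$$\mathbb E(f_h-a_h)^2\le C\epsilon_h.\tag{10}$$

*Step 3: comparing scales.* We use a Hardy-type doubling argument. Put $y_h=|a_h-a_{h_*}|$ for $1\le h\le h_*$, and $y_h=0$ for larger $h$. Take $h\le h_*$, $l\in\{2h,2h+1\}$ and $l'=\min(l,h_*)$.

By (7), $J_{l'}$ is a subinterval of $J_h$ with at least a third of its length. Hence $(a_h-a_{l'})^2\le3\nu_h$, and $y_h\le y_l+\sqrt{3\nu_h}$. Take Euclidean norms over all pairs $(h,l)$. Each $h$ occurs twice and each $l$ at most once, so

$$\sqrt2\,\|y\|\le\|y\|+\Big(6\sum_{h\le h_*}\nu_h\Big)^{1/2}.$$

With (8) and (10), this yields $\sum_{h\le h_*}\mathbb E(f_h-a_{h_*})^2\le C\mathcal E(f)$. Since $D_h$ and $D_{k-h}$ have the same law, the sum over all gaps is at most twice as large. Replacing $a_{h_*}$ by $\bar f$ can only decrease that sum. ∎

### B. A variance formula and the proof of Theorem 3.2

We use the standard asymptotics of convex estimation (Hjort and Pollard, 1993). Let i.i.d. convex losses be twice continuously differentiable near an interior population minimiser, with locally dominated second derivatives. Suppose the expected Hessian there is $\mathbf H\succ0$ and the gradient has finite covariance $\mathbf B$. Then the estimation error times $\sqrt T$ converges to $\mathcal N(0,\mathbf H^{-1}\mathbf B\mathbf H^{-1})$.

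The same holds for the posterior mode under a log-concave prior that is positive near the minimiser. For a posterior draw, the covariance increases by $\mathbf H^{-1}$. Indeed, in coordinates scaled by $\sqrt T$, the negative log-posterior equals a random linear term plus the quadratic form of $\mathbf H/2$, up to a constant and a locally uniform $o_P(1)$. Convexity localises its minimiser and gives exponential tails.

**Lemma B.1.** *For a regular loss, put $\psi_h=-\partial_z\ell(x_h^\top w_*,e_h;\theta_*)$, $\psi_0=\psi_k=0$, and*

$$S=\sum_h\mathbb E\psi_hD_h,\qquad B=\sum_{i=1}^k\mathbb E(\psi_i-\psi_{i-1})^2,\qquad H=2\sum_h\mathbb E\,\partial_z^2\ell(x_h^\top w_*,e_h;\theta_*).$$

*Then $w_*=\lambda w^\circ/r$ with $\lambda>0$, and $\lambda s^2H=rS$. The empirical minimiser and a posterior draw have session information*

$$\frac{S^2}{s^2B}\qquad\text{and}\qquad\frac{S^2}{s^2(B+H)},$$

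*respectively. Both are at most $n$.*

*Proof.* Change coordinates so that $\Sigma$ is the identity and $w^\circ=ru$ with $\|u\|=1$. Write $v=Xu+W$ with $W\perp u$. Then $X=rY+s\xi$, where $Y$, $\xi$ and $W$ are independent standard Gaussians. After sorting by $Y$, the pairs $(\xi_i,W_i)$ are still i.i.d. and independent of the spacings. Thus

$$x_h=Z_hu+W_{h+1}-W_h,\qquad Z_h=rD_h+s(\xi_{h+1}-\xi_h).$$

The minimiser is unique and the law of the data is invariant under $W\mapsto-W$. Hence $w_*=\lambda u$, and $\lambda>0$ by regularity.

The component of the gradient orthogonal to $u$ is $\sum_i(\psi_i-\psi_{i-1})W_i$. Its covariance is $B$ times the identity. The corresponding Hessian block is $H$ times the identity, and the mixed blocks vanish because they are linear in $W$. So the limit of $T\vartheta^2$ is $\chi^2_{N-1}$ times $B/(\lambda H)^2$ for the minimiser, and times $(B+H)/(\lambda H)^2$ for a draw.

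Stationarity in $\lambda$ and Gaussian integration by parts in $\xi_{h+1}-\xi_h$ give

$$0=\sum_h\mathbb E\psi_hZ_h=rS-\lambda s^2H.$$

The two formulas follow. Finally, $D_h-rZ_h=\varepsilon_{h+1}-\varepsilon_h$. Stationarity, summation by parts and the Cauchy–Schwarz inequality give

$$S=\mathbb E\sum_i(\psi_{i-1}-\psi_i)(\varepsilon_i-\bar\varepsilon)\le\sqrt{B\,ns^2}.\qquad∎$$

*Proof of Theorem 3.2.* The conditional expectation of $\psi_h$ given all spacings is $f(D_h)$, where

$$f(d)=-\mathbb E\,\partial_z\ell\big(\lambda(rd+\sqrt2s\zeta),e(d);\theta_*\big),\qquad\zeta\sim\mathcal N(0,1).$$

This function does not depend on $h$. We have $S=\mathcal S(f)$ and, by Jensen's inequality, $B\ge\mathcal E(f)$. By (3) and Lemma A.1,

$$|\mathcal S(f)|\le|\bar f|R+\Big(V(f)\sum_h\mathbb ED_h^2\Big)^{1/2}\le CR\sqrt{\mathcal E(f)}.$$

Lemma B.1 completes the proof. ∎

### C. Proof of Theorem 3.1

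For the loss (2),

$$\ell(z,e;\theta)=\log(1+e^{\theta_e-z})+\log(1+e^{z-\theta_{e+1}})-\log(1-e^{\theta_e-\theta_{e+1}}),\tag{11}$$

where the last two terms vanish for $e=K$. Each term is nonnegative and convex. The score $-\partial_z\ell=1-\sigma(z-\theta_e)-\sigma(z-\theta_{e+1})$ lies in $(-1,1)$ and is $\frac12$-Lipschitz in $z$.

Put $q_\theta(e)=2\sigma(-\theta_e)$ and $g_\theta(e)=1-\frac12\{q_\theta(e)+q_\theta(e+1)\}\in(0,1)$. Since $|(\log\sigma')'|\le1$, we have $\partial_z^2\ell\ge\sigma'(z-\theta_e)\ge\frac14q_\theta(e)e^{-|z|}$. Also

$$e^{-|z|}+|z|-1\ge\omega(z):=\frac{z^2}{2+|z|}.$$

Integrating twice therefore gives

$$\tfrac14q_\theta(e)\,\omega(z)\le\ell(z,e;\theta)-\ell(0,e;\theta)+g_\theta(e)z\le\tfrac14z^2.\tag{12}$$

Let $L(w,\theta)$ be the expectation of (1), in the coordinates of Section B.

**Lemma C.1.** *The loss (2) is regular.*

*Proof.* Smoothness and growth follow from (11). Every count has positive probability, and $x_h$ is a non-degenerate Gaussian vector given the spacings.

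The first term of (11) with $e=0$ makes $L$ grow at least linearly in $\|w\|$, and has positive definite expected Hessian in $w$. For bounded $w$, the first term with $e=K$ diverges as $\theta_K\to\infty$. The third terms diverge when an increment tends to zero, and together have positive definite Hessian in the increments. So $L$ has a unique minimiser, with positive definite Hessian.

By symmetry $w_*=\lambda u$. The derivative of $t\mapsto L(tu,\theta_*)$ at zero is $-r\sum_h\mathbb Eg_{\theta_*}(e_h)D_h<0$. Convexity gives $\lambda>0$. ∎

**Lemma C.2.** *If $\eta\le c\sqrt n$, then $\lambda s\le C\eta/\sqrt n$ and $\sum_h\mathbb E(\psi_h-G(D_h))^2\le C\eta^2$.*

*Proof.* Let $p^\theta$ be the probability vector with entries $q_\theta(e)-q_\theta(e+1)$, and let $\tau$ be its total variation distance from $p$. Choose $\theta^0$ with $p^{\theta^0}=p$. Then $g_{\theta^0}(e(d))=G(d)$ and $|q_\theta-q_{\theta^0}|\le\tau$. By Pinsker's inequality,

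$$L(0,\theta)-L(0,\theta^0)=n\,\mathrm{KL}(p\,\|\,p^\theta)\ge2n\tau^2 .$$

The sum $\sum_ep_eq_{\theta^0}(e)$ is the probability that one draw from $p$ is at least as large as an independent one. Hence $\sum_ep_eq_\theta(e)\ge\frac12-\tau$.

The function $\omega$ is even and convex. For $0<ts\le1$ and standard normal $\zeta$, it follows that

$$\mathbb E[\omega(tZ_h)\mid D_h]\ge\mathbb E\,\omega(\sqrt2ts\zeta)\ge c(ts)^2.$$

Suppose that $L(tu,\theta)\le L(0,\theta^0)$ and $0<ts\le1$. Summing (12) and dividing by $n$ gives

$$2\tau^2+c(ts)^2\big(\tfrac12-\tau\big)_+\le\frac{trR}n=ts\,\frac\eta{\sqrt n}.\tag{13}$$

If $\eta/\sqrt n$ is small enough, (13) forces first $\tau\le1/4$, then $ts\le C\eta/\sqrt n<1$, and then $\tau\le C\eta/\sqrt n$.

By convexity, $L\le L(0,\theta^0)$ on the segment from $(0,\theta^0)$ to $(\lambda u,\theta_*)$. This segment therefore has no point with $ts=1$. So $\lambda s<1$, and the bounds apply to the minimiser. At the minimiser,

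$$|\psi_h-G(D_h)|\le\tau+\tfrac12\lambda s|\xi_{h+1}-\xi_h|+\min(2,\tfrac12\lambda rD_h).$$

The square of the last term is at most $\lambda rD_h$. The required sum is thus at most

$$3\{n\tau^2+n(\lambda s)^2/2+\lambda rR\}\le C\eta^2,$$

where we used $\lambda rR=\lambda s\,\eta\sqrt n$. ∎

*Proof of Theorem 3.1.* Under the average of the laws of the $D_h$, the function $G$ is the mean of a uniform variable over cells of lengths $p_e$. Hence

$$\bar G=\tfrac12,\qquad V(G)=\frac n{12}\Big(1-\sum_ep_e^3\Big)\asymp m .$$

Since $G$ is nondecreasing, its covariance with $d$ under this law is nonnegative. Together with Lemma A.1, this gives

$$R/2\le\mathcal S(G)\le R,\qquad\mathcal E(G)\asymp1+m.\tag{14}$$

When $\eta\le c\sqrt n$, Lemma C.2 and (3) give

$$|S-\mathcal S(G)|\le C\eta R,\qquad|\sqrt B-\sqrt{\mathcal E(G)}|\le C\eta.\tag{15}$$

*Upper bounds.* Since $|\psi_h|\le1$, we always have $S\le R$. Suppose $\eta^2\le c(1+m)$. Then (15) applies, because $1+m\le2n$, and gives $B\ge c(1+m)$. This proves the bound on $I^{\mathrm F}$. Otherwise,

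$$I^{\mathrm F}\le n=\frac{r^2R^2}{s^2\eta^2}\le\frac{CR^2}{s^2(1+m)}.$$

If $\eta\le c\sqrt n$, Lemmas B.1 and C.2 give

$$I^{\mathrm B}\le\frac{S^2}{s^2H}=\frac{\lambda S}r\le\frac{CR^2}{s^2n}.$$

Otherwise the same bound follows from $I^{\mathrm B}\le n=r^2R^2/(s^2\eta^2)$.

*Lower bounds.* If $\eta\le c$, then (14) and (15) imply (5), and hence the lower bound on $I^{\mathrm F}$. They also give $S\ge R/4$. Since $B\le4k$ and $H\le n$, the lower bound on $I^{\mathrm B}$ follows. ∎

For $K=0$ and $r\to0$ we have $\lambda\to0$, $S\to R/2$, $B\to1/2$ and $H\to n/2$. This gives the last two rows of Table 2.

### D. Proof of Theorem 3.3

By (5), as $r\to0$ the ratio $I^{\mathrm F}/I^{\mathrm{dir}}$ tends to

$$\Gamma=\frac{2\,\mathcal S(G)^2}{R^2\,\mathcal E(G)}.$$

*The case $k\ge4$.* Take $K=1$ and $\delta_1=\delta\to0$. Then $f=2G=1+p_0-\mathbb 1\{d<\delta\}$. We have $\mathbb P(D_h<\delta)=b_h\delta+O(\delta^2)$, and two neighbouring spacings are both below $\delta$ with probability $O(\delta^2)$.

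Up to $O(\delta^2)$, the two boundary terms of $\mathcal E(f)$ sum to $2(1+p_0)^2-(b_1+b_n)\delta$, and the other terms sum to $(2\sum_hb_h-b_1-b_n)\delta$. Also $\mathcal S(f)=(1+p_0)R+O(\delta^2)$ and $p_0=O(\delta)$. Hence

$$\Gamma=1-\delta\sum_{h=2}^{k-2}b_h+O(\delta^2),$$

which is below one for small $\delta$.

*The cases $k=2,3$.* All spacings have the law of $D=D_1$. Put

$$\mu=\mathbb ED,\qquad\nu=\operatorname{Var}G(D)>0,\qquad\gamma=\operatorname{Cov}(G(D),D)/\mu .$$

For $k=3$ put also $\varrho=-\operatorname{Cov}(G(D_1),G(D_2))$. Direct substitution gives

$$\Gamma=\frac{\frac14+\gamma+\gamma^2}{\frac14+\nu}\quad(k=2),\qquad\Gamma=\frac{\frac14+\gamma+\gamma^2}{\frac14+2\nu+\varrho}\quad(k=3).$$

It suffices to show that $\gamma\ge2\nu$ and, for $k=3$, that $\varrho<\gamma^2$.

Write $G(d)=G(0)+\sum_{e\ge1}j_e\mathbb 1\{d\ge\delta_e\}$ with $j_e>0$, and let $q_e=\mathbb P(D\ge\delta_e)$. Because $G$ is a cell mean of a uniform variable, $2\nu=\sum_ej_eq_e(1-q_e)$.

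The density of $D$ decreases, so its quantile function $F^{-1}$ is convex and vanishes at zero. Hence $\int_0^tF^{-1}\le t^2\mu$ for $t\in[0,1]$. Taking $t=1-q_e$ gives

$$\operatorname{Cov}(\mathbb 1\{D\ge\delta_e\},D)=t\mu-\int_0^tF^{-1}\ge\mu q_e(1-q_e).$$

Thus $\gamma\ge2\nu$.

The derivative of $a\mapsto\mathbb E[D\mid D\ge a]$ is the hazard rate at $a$ times the mean of the excess $D-a$. The excess has a density bounded by that hazard rate, so the derivative is at least $1/2$. Therefore $\operatorname{Cov}(\mathbb 1\{D\ge\delta_e\},D)\ge q_e\delta_e/2$, and

$$\sum_ej_eq_e\delta_e\le2\mu\gamma.\tag{16}$$

Now let $k=3$, so that $\mu=3/(2\sqrt\pi)$. The density of $(D_1,D_2)$ is proportional to $\exp\{-(d_1^2+d_1d_2+d_2^2)/3\}$. Put $L_1=(2D_1+D_2)/3$ and $L_2=(D_1+2D_2)/3$. A translation of variables gives

$$\mathbb P(D_1\ge a,D_2\ge b)=e^{-(a^2+ab+b^2)/3}\,\mathbb Ee^{-aL_1-bL_2}.$$

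The pair $(L_1,L_2)$ has density proportional to $\exp(-l_1^2+l_1l_2-l_2^2)$ on the lattice $\{l_2/2\le l_1\le2l_2\}$. This density is log-supermodular. Under such a density, decreasing functions are nonnegatively correlated (Karlin and Rinott, 1980). Thus

$$\mathbb P(D_1\ge a,D_2\ge b)\ge e^{-ab/3}\,\mathbb P(D\ge a)\,\mathbb P(D\ge b).$$

Using $1-e^{-ab/3}\le ab/3$ and (16), we conclude that

$$\varrho\le\frac13\Big(\sum_ej_eq_e\delta_e\Big)^2\le\frac{4\mu^2}3\gamma^2=\frac3\pi\gamma^2<\gamma^2.\qquad∎$$

### E. Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Fix $\theta$, and write $w=t\bar w$ and $y=t\sqrt{n_T}$. Under the prior, $t\sim\mathrm{Gamma}(N\alpha,\beta)$, $\bar w$ and $\theta$ are independent. Let $\Lambda$ be the cumulative loss at $(w,\theta)$ minus that at $(0,\theta)$.

Within a session the gap vectors telescope, so their sum has supremum norm at most one. Separating $g_\theta(0)$ from $g_\theta(e)-g_\theta(0)$ gives

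$$\Big|\sum_{\text{gaps}}g_\theta(e)\,x^\top w\Big|\le(T+m_T)\,t\le Ay.$$

Since $q_\theta(0)=1$ and $|x^\top w|\le t$, (12) yields

$$-Ay+\frac{\kappa y^2}{4(2+t)}\le\Lambda\le Ay+\frac{y^2}4.$$

If $t\le2$, the left side is at least $\kappa y^2/16-Ay$. If $t>2$, it is at least $(\kappa\sqrt{n_T}/8-A)y\ge y$. Hence

$$\int_0^\infty y^{N\alpha-1}e^{-\beta y/\sqrt{n_T}}e^{-\Lambda}\,dy$$

lies between two positive constants that depend only on $A,\kappa,N\alpha,\beta$. Given $\theta$, the posterior density of $\bar w$ relative to its prior is this integral divided by its prior average. It therefore lies in $[1/C',C']$. Averaging over the posterior of $\theta$ preserves the bounds. ∎

*Proof of Corollary 3.5.* Constants here may depend on the fixed model. With probability tending to one, all $Tk$ errors are $O(\sqrt{\log k})$. Every carded gap has length at least $\delta_1$. Thus $T+m_T=O(T\sqrt{\log k})=O(\sqrt{n_T})$.

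Given all perceived values, the sorted feature vectors are independent. The matrices $xx^\top$ are then bounded and 1-dependent, so their sum is within $O_P(\sqrt{n_T})$ of its conditional mean. That mean dominates the sum of $\operatorname{Cov}(v\mid Y)$ over all $Tk$ alternatives, which equals

$$Tk\{\mathbb E\operatorname{Cov}(v\mid Y)+o_P(1)\}.$$

The errors have a positive density, so the law of $v$ given $Y$ is equivalent to its unconditional law. Hence $\mathbb E\operatorname{Cov}(v\mid Y)\succ0$. Removing the $m_T=o(n_T)$ carded gaps leaves a smallest eigenvalue of order $n_T$, and Theorem 3.4 applies. ∎

### F. Proof of Proposition 4.1

Model (6) is correctly specified at $w=w^\circ/s$ and $\theta=\delta/s$. After mapping each band affinely onto $[0,1)$ or $[0,\infty)$, the derivatives of $\log P^{\mathrm S}$ are expressed through conditional moments of polynomials. Locally uniformly in the parameter, $-\log P^{\mathrm S}$ grows at most quadratically in the features, so these moments grow at most polynomially. This gives the domination required in Section B.

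The Fisher information is nonsingular. A null direction would leave the probability of every answer stationary, for all features. The probability that one given alternative beats another then forces its $w$-component to vanish. The probability that all gaps carry at least $e$ cards forces its $\theta_e$-component to vanish.

Use the coordinates of Section B, with alternatives labelled before sorting and $\zeta_i=\varepsilon_i/s$. The score orthogonal to $u$ is $\sum_iW_i\,\mathbb E[\zeta_i\mid Q,X]$, and it is uncorrelated with the other components. The true weight vector has length $r/s$, so

$$I^{\mathrm S}=\mathbb E\big\|\mathbb E[\zeta\mid Q,X]\big\|^2=k-\mathbb E\big\|\zeta-\mathbb E[\zeta\mid Q,X]\big\|^2 .$$

By Jensen's inequality this does not decrease when the card rule is refined. It is at most $k-1$, because the average of the $\zeta_i$ is independent of $(Q,X)$.

For the lower bound, recall that $\zeta=(Y-rX)/s$. Predicting the perceived value at rank $h$ by $\mathbb EY_h$ gives

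$$I^{\mathrm S}\ge k-s^{-2}\sum_{h=1}^k\operatorname{Var}Y_h .$$

As $r\to0$ the right side tends to $\sum_h(\mathbb EY_h)^2$, the first row of Table 2.

Finally, $Y_h$ is the image of a logistic order statistic under the Lipschitz map $\Phi^{-1}\circ\sigma$. That order statistic has variance

$$\sum_{j\ge h}j^{-2}+\sum_{j\ge k+1-h}j^{-2}\le\frac2h+\frac2{k+1-h}.$$

Hence $\sum_h\operatorname{Var}Y_h\le C\log k$. ∎
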